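# Beyond Compression Variance: A Multilevel Approach to the Minimax Rate of Compressed Parallel SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased compression lowers the communication cost of distributed learning and pays for it in variance. Consider $M$ machines that share a data distribution and compress with variance parameter $\omega$. Zukerman, Hamoud and Levy bound the error on smooth convex problems after $T$ rounds by $O\big((1+\omega/M)/T+\sqrt{(1+\omega)/(MT)}\big)$. We show that, under the same assumptions and the same budget per round, the best possible rate is

$$\frac1{T^2}+\frac1{\sqrt{MT}}+\min\Big\{\frac1{\sqrt T},\Big(\frac{\omega}{MT^2}\Big)^{2/5}\Big\}+e^{-\Theta(MT/\omega)} .$$

Our upper and lower bounds on the number of rounds agree up to universal constants, and the lower bound covers all randomized algorithms. We also determine the optimal rate when the gradient noise is smooth, which improves a recent bound of Iosub and Levy.

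## 1 Introduction

In data-parallel training, machines compute stochastic gradients and send them to a server. These messages are often the bottleneck, so they are compressed. Zukerman et al. (2025) use Multilevel Monte Carlo (MLMC) to turn biased compressors such as Top-$k$ into unbiased ones. Their main theorem bounds the error of parallel SGD with the resulting messages on homogeneous data.

Compression enters that theorem twice. It multiplies the optimization term by $1+\omega/M$ and the statistical term by $\sqrt{1+\omega}$. Iosub and Levy (2026) remove the second factor from the leading term under an additional smoothness assumption on the samples. The first factor remains in their bound.

We determine how much of this cost is necessary for convex objectives.

- **The factor on the optimization term can be removed.** A multilevel scheme replaces it by an additive cost of $(\omega/M)\log(1/\varepsilon)$ rounds.
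- **The factor on the statistical term can be moved to a lower-order term.** That term decays as $T^{-4/5}$, and no algorithm avoids it.
- **Smooth noise improves that term to $T^{-1}$.** In this case we accelerate the bound of Iosub and Levy, remove its factor $1+\omega/M$, and prove a matching lower bound.

The algorithms work with every unbiased compressor, including the MLMC compressors.

### 1.1 Related Work

**Unbiased Compression Methods.** Unbiased quantization was popularized by QSGD (Alistarh et al., 2017). Acceleration is known for exact gradients (Li and Richtárik, 2021) and for relative noise (Vaswani et al., 2019). For nonconvex problems, Tyurin et al. (2024) let each machine send several compressions of one minibatch gradient. Iosub and Levy (2026) compress a recursive gradient estimator. Our Algorithm 1 combines these two ideas with acceleration. The main algorithmic contribution is Algorithm 2.

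**Error Feedback and Repeated Compression.** Murata and Suzuki (2019), He et al. (2023) and Gao et al. (2025) give accelerated methods whose leading statistical term is free of compression. The first of these concerns random sparsification. The other two also allow biased compressors and heterogeneous data, and their compression terms do not decrease with $M$.

**Lower Bounds.** The bounds of He et al. (2023) allow heterogeneous data and dependent compressors, so they do not apply here. For homogeneous nonconvex problems, Tyurin et al. (2024) treat methods that query only points chosen by the server. Tyurin (2025) treats zero-respecting methods with local steps, up to logarithmic factors. Woodworth et al. (2021) settle convex optimization with periodic uncompressed communication, also up to logarithmic factors.

To our knowledge, the minimax rate in the convex setting of Zukerman et al. was not known.

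## 2 Background

### 2.1 Problem Statement

A server and $M$ machines minimize $f(x)=\mathbb E_\xi f(x,\xi)$ over $\mathbb R^d$, starting from a common point $x_0$. All machines sample from the same distribution.

**Assumption 2.1.** The function $f$ is convex and $L$-smooth, and has a minimizer $x^*$ with $\|x_0-x^*\|\le D$. We write $f^*=f(x^*)$.

**Assumption 2.2.** For every $x$, the noise $\zeta(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$ has mean zero and $\mathbb E\|\zeta(x,\xi)\|^2\le\sigma^2$.

These two assumptions hold throughout. The next one is used only where stated.

**Assumption 2.3 (smooth noise).** For all $x,y$, $\mathbb E\|\zeta(x,\xi)-\zeta(y,\xi)\|^2\le\sigma_L^2\|x-y\|^2$.

For a target accuracy $\varepsilon$, put

$$\kappa=\frac{LD^2}{\varepsilon},\qquad s=\frac{\sigma^2D^2}{\varepsilon^2},\qquad \tilde s=\frac{(\sigma^2+\sigma_L^2D^2)D^2}{\varepsilon^2}.$$

We assume $\kappa\ge900$, since otherwise $x_0$ already has error $O(\varepsilon)$. Outside Corollary 4.4, the symbols $O,\Omega,\Theta$ hide only universal constants.

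### 2.2 Training with Compressed Gradients

An *$\omega$-compressor* is a random map $C$ such that, for all $v\in\mathbb R^d$,

$$\mathbb E\,C(v)=v,\qquad \mathbb E\|C(v)-v\|^2\le\omega\|v\|^2 .$$

Every call uses independent randomness. A *round* has three steps.

1. The server broadcasts any message.
2. Each machine chooses one or two points, draws one fresh sample, and obtains the gradient of that sample at the chosen points.
3. Each machine chooses a vector and sends its compression to the server.

Every choice is a measurable function of a shared random seed and of what the party has seen. A machine also sees its own compressed messages. After $T$ rounds the server outputs $\hat x$. Our lower bounds allow two points per round. Our upper bounds use the second point only under Assumption 2.3.

The *minimax round complexity* is the least $T$ for which, in every dimension, some algorithm guarantees $\mathbb Ef(\hat x)-f^*\le\varepsilon$ for every admissible problem and every $\omega$-compressor. The algorithm knows the parameters.

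The result we improve is the following. The coefficient $\hat\omega^2$ of its authors is our $\omega$.

**Theorem 2.4** (Zukerman et al., 2025, Theorem 4.1, convex case). *MLMC-compressed parallel SGD satisfies*

$$\mathbb Ef(\hat x)-f^*=O\Big(\frac{LD^2}{T}+\frac{\omega LD^2}{MT}+\frac{\sqrt{1+\omega}\,\sigma D}{\sqrt{MT}}\Big).$$

### 2.3 Acceleration and Recursive Estimators

We use the accelerated step of Lan (2012). Fix $\eta>0$ and let $a_k=\eta k$ and $A_k=\eta k(k+1)/2$. Given points $x_{k-1}$ and $w_k$, step $k$ is

$$y_k=x_{k-1}+\tfrac2{k+1}(w_k-x_{k-1}),\qquad z_k=w_k-a_kg,\qquad x_k=x_{k-1}+\tfrac2{k+1}(z_k-x_{k-1}),\tag{1}$$

where $g$ estimates $\nabla f(y_k)$.

**Lemma 2.5.** *Let $\eta\le1/(4L)$ and $e=g-\nabla f(y_k)$. For every $u$,*

$$\begin{aligned}A_k(f(x_k)-f(u))+\tfrac12\|z_k-u\|^2\le{}&A_{k-1}(f(x_{k-1})-f(u))+\tfrac12\|w_k-u\|^2\\&+a_k\langle e,u-w_k\rangle+a_k^2\big(\langle e,g\rangle-\tfrac14\|g\|^2\big).\end{aligned}$$

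*The last term is at most $a_k^2\|e\|^2$.*

Let $y_{k,i}$ be the query point of machine $i$ at step $k$. Let $v_{k,i}(x)$ be the average of $\nabla f(x,\xi)$ over $b$ fresh samples. We use two estimators:

$$\begin{aligned}\text{plain:}\quad&g_{k,i}=v_{k,i}(y_{k,i}),\\ \text{recursive:}\quad&g_{k,i}=v_{k,i}(y_{k,i})+\tfrac{k-1}k\big(g_{k-1,i}-v_{k,i}(y_{k-1,i})\big).\end{aligned}$$

The second is STORM (Cutkosky and Orabona, 2019), with weights as in Dahan and Levy (2025). Write $e_{k,i}=g_{k,i}-\nabla f(y_{k,i})$. For a family $X=(X_i)_{i\le M}$ of random vectors, write

$$\bar X=\frac1M\sum_iX_i,\qquad\|X\|_M^2=\frac1M\sum_i\mathbb E\|X_i\|^2 .$$

The next lemma is the error bound of Dahan and Levy, with a second-moment bound in place of a bounded domain.

**Lemma 2.6.** *Let Assumption 2.3 hold, and let the points of each machine follow (1). Suppose that $\|x_k-u\|_M$, $\|w_k-u\|_M$ and $\|z_k-u\|_M$ are at most $B$ for all $k\le n$. Then, for $k\le n$, the recursive estimator satisfies*

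$$\|e_k\|_M^2\le\frac{\nu^2}k,\qquad\mathbb E\|\bar e_k\|^2\le\frac{\nu^2}{Mk},\qquad\text{where }\nu^2=2\sigma^2+128\sigma_L^2B^2 .$$

Both lemmas are proved in App. A.

## 3 Multilevel Accelerated Parallel SGD

Even when all machines hold the same vector, the server needs about $1+\omega/M$ rounds to learn it to constant relative accuracy. This raises a question:

> *Must this price be paid at every optimization step?*

We give two methods. The first pays it at every step, which is harmless when compression is mild. The second pays it only $O(\log\kappa)$ times.

### 3.1 Mild Compression: Synchronous Steps

**Algorithm 1: Synchronous Accelerated SGD.**

Input: $x_0$, $\eta$, $K$, $b$. Set $z_0=x_0$. For $k=1,\dots,K$:

1. The server sets $w_k=z_{k-1}$ and broadcasts the point $y_k$ of (1).
2. Each machine computes $g_{k,i}$ at $y_k$ with batch size $b$. This takes $b$ rounds.
3. Each machine sends $b$ independent compressions of $g_{k,i}$. This takes $b$ rounds.
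4. The server completes step (1), with $g$ equal to the average of these $Mb$ messages.

Output $x_K$.

**Lemma 3.1.** *With suitable parameters, Algorithm 1 reaches accuracy $\varepsilon$ within the following numbers of rounds.*

*(a) With the plain estimator:* $O\big((1+\frac\omega M)\sqrt\kappa+\frac sM+\kappa^{1/4}\sqrt{\omega s/M}\big)$.

*(b) With the recursive estimator, under Assumption 2.3 and for $\omega\le M$:* $O\big(\sqrt\kappa+\frac{\tilde s}M+\sqrt{\omega\tilde s/M}\big)$.

The parameters and the proof are in App. B.

### 3.2 Aggressive Compression: Multilevel Local Steps

In the second method each machine runs its own accelerated sequence. The machines are weakly tied to an anchor held by the server, as in elastic averaging (Zhang et al., 2015). At the end of a level, the server learns the average local solution only coarsely. The next level starts from this coarse point and works at a smaller length scale.

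**Algorithm 2: Multilevel Accelerated SGD.**

Input: $x_0$ and pairs $(\lambda_j,n_j)$ for $0\le j<J$. Set

$$c=x_0,\qquad\beta=\frac1{2(1+\omega/M)},\qquad m=\lceil6400(1+\omega/M)\rceil .$$

For $j=0,\dots,J-1$, with $(\lambda,n)=(\lambda_j,n_j)$ and $\eta=16/(\lambda n(n+1))$:

1. Set $c_0=x_{0,i}=z_{0,i}=c$. Restart the estimators, with batch size one.
2. For $k=1,\dots,n$, using one round each:
   - The server broadcasts $c_{k-1}$.
   - Machine $i$ sets $w_{k,i}=(1-\beta)z_{k-1,i}+\beta c_{k-1}$ and takes step (1) with its own estimate $g_{k,i}$.
   - Machine $i$ sends $C(z_{k-1,i}-c_{k-1})$.
   - The server sets $c_k=c_{k-1}+\frac\beta M\sum_iC(z_{k-1,i}-c_{k-1})$.
3. In $m$ rounds, each machine sends $m$ independent compressions of $x_{n,i}-c$. The server adds the average of these $Mm$ messages to $c$, calls the result $c^+$, and replaces $c$ by $c^+$.

Output $c$.

The coarse point $c^+$ may have a large value of $f$. We therefore measure progress by the Moreau envelope

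$$f_\lambda(c)=\min_x\Big\{f(x)+\frac\lambda2\|x-c\|^2\Big\}.$$

Each level multiplies $\lambda$ by four and leaves the envelope value almost unchanged. Geometrically growing regularization also appears in Allen-Zhu (2018), where it serves to make gradients small. Define

$$\psi(n)=\frac1n\quad\text{(plain)},\qquad\psi(n)=\frac1{Mn}+\frac{1+\omega/M}{n^2}\quad\text{(recursive)}.$$

**Lemma 3.2.** *Consider a level with $n\ge8\sqrt{L/\lambda}$. For the recursive estimator, suppose also that Assumption 2.3 holds and $\sigma_L\sqrt{\psi(n)}\le\lambda/(2\cdot10^5)$. Then*

$$\mathbb E[f_{4\lambda}(c^+)\mid c]\le f_\lambda(c)+5\cdot10^4\,\frac{\sigma^2\psi(n)}\lambda .$$

Once $\lambda\ge L$, the envelope controls $f$ itself. This gives the next lemma.

**Lemma 3.3.** *With suitable parameters, Algorithm 2 reaches accuracy $\varepsilon$ within the following numbers of rounds.*

*(a) With the plain estimator:* $O\big(\sqrt\kappa+s+\frac\omega M\log\kappa\big)$.

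*(b) With the recursive estimator, under Assumption 2.3:* $O\big(\sqrt\kappa+\frac{\tilde s}M+\sqrt{(1+\omega/M)\tilde s}+\frac\omega M\log\kappa\big)$.

The proofs are in App. C and App. D.

## 4 Convergence and Parallelization

For every choice of parameters, one of the two methods is optimal. The upper bounds in this section are proved in App. E and the lower bounds in App. F.

**Theorem 4.1.** *Under Assumptions 2.1–2.2, for all $M\ge1$, $\omega\ge0$, $\sigma\ge0$ and $\kappa\ge900$, the minimax round complexity is*

$$\Theta\Big(\sqrt\kappa+\frac sM+\min\Big\{s,\ \kappa^{1/4}\sqrt{\frac{\omega s}M}\Big\}+\frac\omega M\log\kappa\Big).$$

*In particular, with one stochastic gradient and one message per machine per round, $T$ rounds suffice for the error*

$$O\Big(\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{MT}}+\min\Big\{\frac{\sigma D}{\sqrt T},\ (LD^2)^{1/5}\Big(\frac{\omega\sigma^2D^2}{MT^2}\Big)^{2/5}\Big\}+LD^2e^{-\Omega(MT/\omega)}\Big).\tag{2}$$

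The exponential term is zero when $\omega=0$. The lower bound holds for a fixed two-level MLMC compressor that is known to the algorithm.

The table expresses earlier guarantees in rounds, without constants. For Gao et al. we use the contractive compressor $C/(1+\omega)$.

| Method | Rounds |
|---|---|
| Zukerman et al. (2025) | $(1+\omega/M)\kappa+(1+\omega)s/M$ |
| Vaswani et al. (2019), on compressed gradients | $(1+\omega/M)\sqrt\kappa+(1+\omega)s/M$ |
| He et al. (2023), up to logarithms | $(1+\omega)\sqrt\kappa+s/M$ |
| Gao et al. (2025) | $(1+\omega)^2(\sqrt\kappa+\sqrt{\kappa s})+s/M$ |
| One machine solves the problem and transmits its answer | $\sqrt\kappa+s+\omega\log\kappa$ |

Up to constants, Theorem 4.1 is never worse than any row. It can be polynomially better than all rows at once:

- For $\omega=M$ and $\kappa=s=M^2$, it gives $M^{3/2}$ rounds.
- For $\omega=\kappa=M^2$ and $s=M$, it gives $M\log M$ rounds.

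In both examples every row is at least $M^2$.

**Theorem 4.2.** *Under Assumptions 2.1–2.3, the minimax round complexity is*

$$O\Big(\sqrt\kappa+\frac{\tilde s}M+\sqrt{\frac{\omega\tilde s}M}+\frac\omega M\log\kappa\Big).$$

*The same expression with $s$ in place of $\tilde s$ is a lower bound, even for $\sigma_L=0$. The bounds therefore match whenever $\sigma_LD=O(\sigma)$. With $\tilde\sigma^2=\sigma^2+\sigma_L^2D^2$, $T$ rounds suffice for the error*

$$O\Big(\frac{LD^2}{T^2}+\frac{\tilde\sigma D}{\sqrt{MT}}+\frac{\sqrt\omega\,\tilde\sigma D}{\sqrt M\,T}+LD^2e^{-\Omega(MT/\omega)}\Big).\tag{3}$$

Iosub and Levy (2026, Theorem 3.2) obtain

$$O\Big(\frac{(1+\omega/M)LD^2}T+\frac{\tilde\sigma D}{\sqrt{MT}}+\frac{\sqrt{1+\omega}\,\tilde\sigma D}{\sqrt M\,T}\Big).$$

They impose the noise conditions on a bounded domain, while we impose them on $\mathbb R^d$. In terms of rounds, Theorem 4.2 replaces their $(1+\omega/M)\kappa$ by $\sqrt\kappa+(\omega/M)\log\kappa$.

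The local steps of Algorithm 2 are necessary for this improvement.

**Proposition 4.3.** *An algorithm whose query points are all chosen by the server needs $\Omega((1+\omega/M)\sqrt\kappa)$ rounds, even when $\sigma=0$.*

The theorems also give the exact limits of parallelization.

**Corollary 4.4.** *Fix $L,D,\sigma>0$ and $\sigma_L\ge0$. Let $N=MT\to\infty$ with $M/\log N\to\infty$. The error $O(1/\sqrt N)$ is attainable*

- *under Assumptions 2.1–2.2, if and only if $(1+\omega)M=O(N^{3/4})$;*
- *under Assumptions 2.1–2.3, if and only if $M=O(N^{3/4})$ and $\omega=O(T)$.*

Theorem 2.4 gives this error for $M=O(\sqrt N)$ and $\omega=O(1)$. Iosub and Levy reach $M,\omega=O(\sqrt N)$. The second statement enlarges their range. The first shows that their range cannot be reached under bounded variance alone.

## 5 Conclusions

We determined, up to universal constants, the round complexity of homogeneous smooth convex learning with independent unbiased compressors. This settles the convex part of the theorem of Zukerman et al. We make no new claim about its nonconvex part, for which see Tyurin et al. (2024) and Tyurin (2025), or about heterogeneous data.

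The lower bounds are worst-case over the compressor and the dimension, so a particular compressor may allow faster rates. The constants are not optimized, and we report no experiments.

## A Proofs of Lemmas 2.5 and 2.6

All iterates of both algorithms have finite second moments. This follows by induction from smoothness and the variance bounds.

**Proof of Lemma 2.5.** Let $\ell(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle$. By convexity, $\ell\le f$. We have

$$A_kx_k=A_{k-1}x_{k-1}+a_kz_k,\qquad x_k-y_k=-\frac{a_k^2}{A_k}g,\qquad\frac{La_k^2}{A_k}\le2L\eta\le\frac12 .$$

Smoothness therefore gives

$$\begin{aligned}A_kf(x_k)&\le A_{k-1}\ell(x_{k-1})+a_k\ell(z_k)+\tfrac14a_k^2\|g\|^2\\&\le A_{k-1}f(x_{k-1})+a_kf(u)+a_k\langle g-e,z_k-u\rangle+\tfrac14a_k^2\|g\|^2 .\end{aligned}$$

The claimed inequality follows on substituting the identities

$$\begin{aligned}a_k\langle g,z_k-u\rangle&=\tfrac12\|w_k-u\|^2-\tfrac12\|z_k-u\|^2-\tfrac12a_k^2\|g\|^2,\\-a_k\langle e,z_k-u\rangle&=a_k\langle e,u-w_k\rangle+a_k^2\langle e,g\rangle .\end{aligned}$$

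Finally, $\langle e,g\rangle-\frac14\|g\|^2\le\|e\|^2$. ∎

**Proof of Lemma 2.6.** Let $\zeta_{k,i}(x)=v_{k,i}(x)-\nabla f(x)$. The recursion gives $ke_{k,i}=\sum_{l\le k}\Delta_{l,i}$, where

$$\Delta_{l,i}=\zeta_{l,i}(y_{l,i})+(l-1)\big(\zeta_{l,i}(y_{l,i})-\zeta_{l,i}(y_{l-1,i})\big).$$

Given the past, the vectors $\Delta_{l,1},\dots,\Delta_{l,M}$ are independent and centered. Hence the $\Delta_{l,i}$ are pairwise orthogonal in $L^2$. For $l\ge2$, step (1) gives

$$y_l-y_{l-1}=\tfrac2{l+1}(w_l-x_{l-1})+\tfrac2l(z_{l-1}-w_{l-1}).$$

Thus $(l-1)\|y_l-y_{l-1}\|_M\le8B$, and so $\|\Delta_l\|_M^2\le2\sigma^2+2\sigma_L^2(8B)^2=\nu^2$. Both claims now follow from orthogonality. ∎

## B Proof of Lemma 3.1

Let $b\ge6\omega/M$ and $\eta\le1/(4L)$. At step $k$ write $g=\bar g_k+\rho$, so that $e=\bar e_k+\rho$. Condition on the past and on the local estimates. Then $\rho$ is centered, and

$$\mathbb E\|\rho\|^2\le\frac\omega{Mb}\cdot\frac1M\sum_i\|g_{k,i}\|^2\le\frac\omega{Mb}\Big(\|\bar g_k\|^2+\frac1M\sum_i\|e_{k,i}\|^2\Big).$$

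The second inequality uses $g_{k,i}-\bar g_k=e_{k,i}-\bar e_k$. Under the same conditioning,

$$\begin{aligned}\mathbb E\big[\langle e,g\rangle-\tfrac14\|g\|^2\big]&=\langle\bar e_k,\bar g_k\rangle-\tfrac14\|\bar g_k\|^2+\tfrac34\mathbb E\|\rho\|^2\\&\le2\|\bar e_k\|^2+\frac\omega{Mb}\cdot\frac1M\sum_i\|e_{k,i}\|^2 .\end{aligned}$$

Here we used $\frac34\cdot\frac{\omega}{Mb}\le\frac18$ and $\langle\bar e_k,\bar g_k\rangle-\frac18\|\bar g_k\|^2\le2\|\bar e_k\|^2$. Sum Lemma 2.5 with $u=x^*$. For every $k\le K$,

$$\begin{aligned}&A_k\mathbb E[f(x_k)-f^*]+\tfrac12\mathbb E\|z_k-x^*\|^2\\&\qquad\le\frac{D^2}2+\sum_{l\le k}\Big[a_l\mathbb E\langle\bar e_l,x^*-z_{l-1}\rangle+a_l^2\Big(2\mathbb E\|\bar e_l\|^2+\frac\omega{Mb}\|e_l\|_M^2\Big)\Big].\end{aligned}\tag{4}$$

**Plain estimator.** Take

$$K=\lceil\sqrt{8\kappa}\rceil,\qquad\eta=\frac{2D^2}{\varepsilon K^2},\qquad b=\Big\lceil\max\Big\{1,\frac{6\omega}M,\frac{32s}{MK},4\sqrt{\frac{\omega s}{MK}}\Big\}\Big\rceil .$$

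The inner products in (4) vanish. Also $\mathbb E\|\bar e_l\|^2\le\sigma^2/(Mb)$ and $\|e_l\|_M^2\le\sigma^2/b$. Since $A_K\ge\eta K^2/2$ and $\sum_la_l^2\le\eta^2K^3$,

$$\mathbb Ef(x_K)-f^*\le\frac{D^2}{\eta K^2}+\frac{2\eta K\sigma^2}{Mb}\Big(2+\frac\omega b\Big)=\varepsilon\Big(\frac12+\frac{8s}{MbK}+\frac{4\omega s}{Mb^2K}\Big)\le\varepsilon .$$

The number of rounds is $2bK$, which proves (a).

**Recursive estimator.** Let $\omega\le M$ and $b=6$. Let $K\ge4\sqrt\kappa$ be the least integer with

$$\tilde s\phi\le10^{-5},\qquad\text{where }\phi=\frac1{MK}+\frac\omega{MK^2}.$$

Set $\eta=4D^2/(\varepsilon K^2)$ and

$$B^2=\max\Big\{D^2,\max_{k\le K}\mathbb E\|z_k-x^*\|^2\Big\}.$$

The points $x_k$ and $w_k$ are convex combinations of the $z_l$ with deterministic weights, so Lemma 2.6 applies. Put $Q=\eta^2K^4\nu^2\phi$. Since $\nu^2\le128(\sigma^2+\sigma_L^2D^2)B^2/D^2$, we have

$$Q\le2048\,\tilde s\phi B^2\le B^2/24 .$$

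By Cauchy–Schwarz, the sum in (4) is at most

$$\frac{B\eta\nu K^{3/2}}{\sqrt M}+\frac{\eta^2\nu^2K^2(2+\omega)}M\le B\sqrt Q+2Q\le\frac{B^2}4+3Q\le\frac38B^2 .$$

Hence (4) gives $B^2\le D^2+\frac34B^2$, that is, $B^2\le4D^2$. Applying (4) again gives $A_K\mathbb E[f(x_K)-f^*]\le2D^2$. Since $A_K\ge2D^2/\varepsilon$, the error is at most $\varepsilon$. The number of rounds is $12K$, which proves (b). ∎

## C Proof of Lemma 3.2

Condition on $c$. Let $u$ attain the minimum that defines $f_\lambda(c)$, and let $r=\|c-u\|$. Then

$$f_\lambda(c)=f(u)+\tfrac\lambda2r^2,\qquad\|\nabla f(u)\|=\lambda r .$$

The choice of $\eta$ gives $A_n=8/\lambda$, $\eta n^2\le16/\lambda$ and $\eta\le1/(4L)$. Define

$$F_k=\frac1M\sum_i\mathbb Ef(x_{k,i})-f(u),\qquad P_k=\|z_k-u\|_M^2+\mathbb E\|c_k-u\|^2,$$

$$\Gamma_k=\|z_{k-1}-c_{k-1}\|_M,\qquad B^2=\max_{0\le k\le n}P_k .$$

Each $x_{k,i}$ and $w_{k,i}$ is a convex combination of points $z_{l,i}$ and $c_l$ with deterministic weights. Hence $\|x_k-u\|_M\le B$ and $\|w_k-u\|_M\le B$.

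**Step 1: the pull toward the anchor absorbs the compression noise.** Expanding the square gives

$$\|w_k-u\|_M^2=(1-\beta)\|z_{k-1}-u\|_M^2+\beta\,\mathbb E\|c_{k-1}-u\|^2-\beta(1-\beta)\Gamma_k^2 .$$

The compressions are unbiased and independent, and the squared norm is convex. Therefore

$$\mathbb E\|c_k-u\|^2\le(1-\beta)\mathbb E\|c_{k-1}-u\|^2+\beta\|z_{k-1}-u\|_M^2+\beta^2\frac\omega M\Gamma_k^2 .$$

Since $\beta(1+\omega/M)=\frac12$, the two left-hand sides sum to at most $P_{k-1}-\frac\beta2\Gamma_k^2$. Averaging Lemma 2.5 over the machines now yields

$$A_kF_k+\tfrac12P_k\le A_{k-1}F_{k-1}+\tfrac12P_{k-1}+R_k,$$

where

$$R_k=-\frac\beta4\Gamma_k^2+\frac{a_k}M\sum_i\mathbb E\langle e_{k,i},u-w_{k,i}\rangle+a_k^2\|e_k\|_M^2 .$$

**Step 2: the gradient errors.** For the plain estimator put $\nu^2=2\sigma^2$. For the recursive estimator take $\nu$ from Lemma 2.6. In both cases put $Q=\eta^2n^4\nu^2\psi(n)$.

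For the plain estimator the inner products vanish, so $\sum_{l\le k}R_l\le\eta^2n^3\sigma^2\le Q$.

For the recursive estimator, write

$$u-w_{k,i}=(u-c_{k-1})-(1-\beta)(z_{k-1,i}-c_{k-1}).$$

The first part is common to all machines, so it pairs only with the average error. Thus

$$\begin{aligned}R_k&\le a_kB\sqrt{\mathbb E\|\bar e_k\|^2}+a_k\|e_k\|_M\Gamma_k-\frac\beta4\Gamma_k^2+a_k^2\|e_k\|_M^2\\&\le\frac{a_kB\nu}{\sqrt{Mk}}+\Big(1+\frac1\beta\Big)\frac{a_k^2\nu^2}k .\end{aligned}$$

Since $1+1/\beta\le3(1+\omega/M)$, summing gives $\sum_{l\le k}R_l\le B\sqrt Q+3Q$.

We have $P_0=2r^2$. So, for both estimators and all $0\le k\le n$,

$$A_kF_k+\tfrac12P_k\le r^2+B\sqrt Q+3Q.\tag{5}$$

**Step 3: the iterates stay near $u$.** Convexity gives $F_k\ge-\lambda rB$, so $A_kF_k\ge-8rB$. By (5),

$$B^2\le(16r+2\sqrt Q)B+2r^2+6Q,\qquad\text{and hence}\qquad B\le18r+5\sqrt Q .$$

Let $\tau=23\sigma\sqrt{\psi(n)}/\lambda$. The bound $\eta n^2\le16/\lambda$ and the hypothesis on $\sigma_L$ give $\sqrt Q\le\tau+B/1000$. Consequently

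$$B\le19r+6\tau,\qquad\sqrt Q\le r/50+2\tau .$$

It follows that

$$B\sqrt Q+3Q\le0.4r^2+39r\tau+24\tau^2\le r^2+660\tau^2 .$$

By Jensen's inequality and (5) with $k=n$,

$$\mathbb Ef(\bar x_n)\le f(u)+\frac\lambda8\big(2r^2+660\tau^2\big).$$

**Step 4: transmission.** The choice of $m$ gives

$$\mathbb E\|c^+-\bar x_n\|^2\le\frac\omega{Mm}\|x_n-c\|_M^2\le\frac{(B+r)^2}{6400}\le\frac{r^2+\tau^2}8 .$$

By definition, $f_{4\lambda}(c^+)\le f(\bar x_n)+2\lambda\|c^+-\bar x_n\|^2$. Therefore

$$\mathbb Ef_{4\lambda}(c^+)\le f(u)+\frac\lambda2r^2+83\lambda\tau^2\le f_\lambda(c)+5\cdot10^4\,\frac{\sigma^2\psi(n)}\lambda .\qquad∎$$

## D Proof of Lemma 3.3

Let $s'=s$ for the plain estimator and $s'=\tilde s$ for the recursive one. Let $n_0\ge8\sqrt{2\kappa}$ be the least integer with $s'\psi(n_0)\le10^{-12}$. Set

$$\lambda_j=\frac{4^j\varepsilon}{2D^2},\qquad n_j=\lceil(2/3)^jn_0\rceil,\qquad J=\lceil\log_4(2\kappa)\rceil .$$

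The hypotheses of Lemma 3.2 hold at level $0$. They hold at every later level because $n_j\sqrt{\lambda_j}\ge n_0\sqrt{\lambda_0}$ and $\psi(n_j)\le(9/4)^j\psi(n_0)$.

Initially $f_{\lambda_0}(x_0)-f^*\le\lambda_0D^2/2=\varepsilon/4$. The output $c$ therefore satisfies

$$\mathbb Ef_{\lambda_J}(c)-f^*\le\frac\varepsilon4+10^5\,\varepsilon s\,\psi(n_0)\sum_{j\ge0}\Big(\frac9{16}\Big)^j\le\frac\varepsilon2 .$$

Let $u$ attain the minimum that defines $f_{\lambda_J}(c)$, and let $r=\|c-u\|$. We use smoothness, the inequality $\|\nabla f(u)\|^2\le2L(f(u)-f^*)$, and $\lambda_J\ge L$:

$$\begin{aligned}f(c)-f^*&\le f(u)-f^*+\|\nabla f(u)\|r+\tfrac L2r^2\\&\le2(f(u)-f^*)+Lr^2\le2\big(f_{\lambda_J}(c)-f^*\big).\end{aligned}$$

So the expected error is at most $\varepsilon$.

The number of rounds is at most $3n_0+J(m+1)$, and $J(m+1)=O(\sqrt\kappa+\frac\omega M\log\kappa)$. For the plain estimator, $n_0=O(\sqrt\kappa+s)$. For the recursive estimator, $n_0=O(\sqrt\kappa+\tilde s/M+\sqrt{(1+\omega/M)\tilde s})$. ∎

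## E Convergence and Parallelization

### E.1 Upper Bounds in Theorems 4.1 and 4.2

The quantity $\Lambda=\kappa^{1/4}\sqrt{\omega s/M}$ is the geometric mean of $s$ and $\omega\sqrt\kappa/M$. If $s\ge\omega\sqrt\kappa/M$, then $\omega\sqrt\kappa/M\le\Lambda\le s$, and Lemma 3.1(a) gives the bound of Theorem 4.1. Otherwise $s\le\Lambda$, and Lemma 3.3(a) gives it.

For Theorem 4.2, use Lemma 3.1(b) if $\omega\le M$ and Lemma 3.3(b) otherwise.

To obtain (2) and (3), choose $\varepsilon$ so that each of the four terms in the round bound is at most a small constant times $T$. If this $\varepsilon$ exceeds $LD^2/900$, output $x_0$. ∎

### E.2 Proof of Corollary 4.4

Sufficiency follows by substitution in (2) and (3). In both cases $MT/\omega=\Omega(M)$, so the exponential term is $o(N^{-1/2})$.

For necessity take $\varepsilon=\Theta(N^{-1/2})$, so that $\kappa=\Theta(\sqrt N)$ and $s=\Theta(N)$. Theorem 4.1 requires

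$$T=\Omega\big(N^{1/4}+\min\{N,N^{1/8}\sqrt{\omega T}\}\big).$$

Since $T=o(N)$, this forces $T=\Omega((1+\omega)N^{1/4})$. Theorem 4.2 requires $T=\Omega(N^{1/4}+\sqrt{\omega T})$. With $T=N/M$, these are the stated conditions. ∎

## F Lower Bounds

Take $x_0=0$ and $p=1/(1+\omega)$. All the lower bounds use the compressor

$$C(v)=\frac\chi p\,v,\qquad\chi\sim\mathrm{Bernoulli}(p).$$

It is an $\omega$-compressor. For $\omega>0$ it is the MLMC compressor of Zukerman et al. with levels $C^1=0$ and $C^2=\mathrm{id}$, chosen with probabilities $1-p$ and $p$. Let $\chi_{t,i}$ be the coin of machine $i$ in round $t$.

Fix a $T$-round algorithm that reaches accuracy $\varepsilon$. We prove

$$T=\Omega\Big(\frac\omega M\log\kappa\Big),\qquad T=\Omega\Big(\frac sM+\sqrt{\frac{\omega s}M}\Big),\qquad T=\Omega(\sqrt\kappa)\tag{6}$$

using instances with $\sigma_L=0$. These give the lower bound in Theorem 4.2. Without Assumption 2.3 we also prove

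$$T=\Omega\big(\min\{s,\ \kappa^{1/4}\sqrt{\omega s/M}\}\big).\tag{7}$$

Together, (6) and (7) give the lower bound in Theorem 4.1.

### F.1 Two One-Dimensional Instances

Let $\theta$ be uniform on $\{-1,1\}$.

**Transmission.** Let $\omega>0$, and take $f(x)=\frac L2(x-\theta D)^2$ without noise. All coins are zero with probability $(1-p)^{MT}\ge e^{-MT/\omega}$. On this event the output is independent of $\theta$, so its mean error is at least $LD^2/2$. Hence $T\ge(\omega/M)\log(\kappa/2)$.

**Estimation.** Let $\sigma>0$ and $\mu=16\varepsilon/D^2\le L$. Take

$$f(x,\xi)=\frac\mu2(x-\theta D)^2+\xi x,\qquad\xi\sim\mathcal N(0,\sigma^2).$$

A sample reveals only $\mu\theta D-\xi$. The Kullback–Leibler divergence between the two possible laws of this number is $2\mu^2D^2/\sigma^2=512/s$.

Given the seed and the coins, the output depends only on the samples of machines that have at least one nonzero coin. The expected number of such machines is at most $M\min\{1,pT\}$. So the divergence between the two laws of the output is at most $512\,MT\min\{1,pT\}/s$.

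Suppose this is at most $1/2$. By Pinsker's inequality, $\theta\hat x\le0$ with probability at least $1/4$. The mean error is then at least $\mu D^2/8=2\varepsilon$, a contradiction. Hence $MT\min\{1,pT\}>s/1024$, which gives the second bound in (6).

### F.2 A Chain of Hidden Directions

We use the function of Nemirovski (1994), smoothed as in Guzmán and Nemirovski (2015), with a norm term as in Diakonikolas and Guzmán (2020). Bounding progress by the depth of a graph of queries follows Woodworth et al. (2018). Gradients that are informative only rarely come from Arjevani et al. (2023), and Tyurin et al. (2024) combine them with randomly lost messages. The additional ingredient is Lemma F.3, which accounts for arbitrary local progress with no logarithmic loss.

Set

$$n=\Big\lfloor\frac{\sqrt\kappa}{30}\Big\rfloor\ge\frac{\sqrt\kappa}{60},\qquad R=\frac D2,\qquad\delta=\frac R{3n^{3/2}},\qquad\gamma=\frac\delta8,\qquad\alpha=\frac\delta{16R}.$$

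For orthonormal $u_1,\dots,u_n\in\mathbb R^d$ and $k\ge1$, define

$$h_k(x)=\max\Big\{\max_{j\le\min\{k,n\}}\big(\langle u_j,x\rangle-j\delta\big),\ 2\|x\|-3R\Big\},$$

$$H_k(x)=\min_y\Big\{h_k(y)+\frac{\|y-x\|^2}{2\gamma}\Big\}.$$

Each $h_k$ is convex, coercive and $2$-Lipschitz. We use the following standard properties of its Moreau envelope $H_k$.

- It is convex and $(1/\gamma)$-smooth, with the same minimizers and minimum value as $h_k$.
- The minimizing $y$ satisfies $\|y-x\|\le2\gamma$, and $\nabla H_k(x)=(x-y)/\gamma$.
- $H_k\ge h_k-2\gamma$.

Let $f=L\gamma H_n$. It is convex and $L$-smooth, and

$$\|\nabla f\|\le G:=2L\gamma=\frac{LD}{24n^{3/2}} .$$

Evaluating $h_n$ at $-Rn^{-1/2}\sum_ju_j$ shows that $\min h_n\le-R/\sqrt n<0$. Every minimizer therefore has norm below $3R/2\le D$, so Assumption 2.1 holds.

Call $x$ *$k$-blind* if $|\langle u_j,x\rangle|\le\alpha\|x\|$ for all $k<j\le n$.

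**Lemma F.1.** *If $x$ is $k$-blind, then $\nabla f(x)=L\gamma\nabla H_{k+1}(x)$. If in addition $k<n$, then $f(x)-f^*>4\varepsilon$.*

*Proof.* The case $k\ge n$ is trivial, so let $k<n$. For the first claim it suffices to show that $h_n(y)=h_{k+1}(y)$ whenever $\|y-x\|\le2\gamma$.

If $\|x\|\ge4R$, then $\|y\|\ge3R$, so $2\|y\|-3R\ge\|y\|$. The norm term then attains both maxima. If $\|x\|<4R$, then $|\langle u_j,y\rangle|\le4R\alpha+2\gamma=\delta/2$ for all $j>k$. The linear piece with index $k+1$ is then at least as large as every later piece.

For the second claim, $h_n(x)\ge0$ if $\|x\|\ge4R$, and $h_n(x)\ge-\delta/4-n\delta$ otherwise. In both cases $H_n(x)\ge-\frac32n\delta=-R/(2\sqrt n)$. Hence

$$f(x)-f^*\ge\frac{L\gamma R}{2\sqrt n}=\frac{LD^2}{192n^2}>4\varepsilon .\qquad∎$$

The sample loss is

$$f(x,\xi)=\frac\xi qf(x),\qquad\xi\sim\mathrm{Bernoulli}(q).$$

Its gradient is unbiased and has variance at most $(1/q-1)G^2$.

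We count how many directions each party can have learned. Start from $S_0=\ell_{0,i}=0$, and set

$$k_{t,i}=\max\{\ell_{t-1,i},S_{t-1}\},\qquad\ell_{t,i}=k_{t,i}+\xi_{t,i},\qquad S_t=\max\Big\{S_{t-1},\max_i\chi_{t,i}\ell_{t,i}\Big\}.$$

Here $k_{t,i}$ and $\ell_{t,i}$ belong to machine $i$ before and after its queries in round $t$, and $S_t$ belongs to the server. These counters depend only on the coins $\xi$ and $\chi$.

**Lemma F.2.** *Suppose $\Pr(S_T<n)\ge1/3$ and $d$ is large enough. Then, for some $u_1,\dots,u_n$, the algorithm has expected error greater than $\varepsilon$.*

*Proof.* Draw the orthonormal vectors uniformly at random. Fix the seed and all coins. Consider a modified run in which a query $x$ of machine $i$ in round $t$ is answered by

$$\frac{\xi_{t,i}}q\,L\gamma\,\nabla H_{k_{t,i}+1}(x).$$

The function $H_k$ involves only the $u_j$ with $j\le k$. An answer with $\xi_{t,i}=0$ is zero, and so is a message with $\chi_{t,i}=0$. By induction on $t$, the modified run therefore has three properties.

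- The queries of machine $i$ in round $t$ depend only on the $u_j$ with $j\le k_{t,i}$.
- Everything that machine has seen by the end of round $t$ depends only on the $u_j$ with $j\le\ell_{t,i}$.
- Everything the server has seen by the end of round $t$ depends only on the $u_j$ with $j\le S_t$.

Given $u_1,\dots,u_k$, each later $u_j$ is uniform on the unit sphere of a subspace of dimension $d-k$. Let $x$ be a function of $u_1,\dots,u_k$. Markov's inequality gives

$$\Pr\big(|\langle u_j,x\rangle|>\alpha\|x\|\big)\le\frac1{\alpha^2(d-n)} .$$

Take $d\ge n+12n(2MT+1)/\alpha^2$. By a union bound, with probability at least $11/12$ every query is $k_{t,i}$-blind and the output is $S_T$-blind.

On this event, Lemma F.1 shows that every modified answer equals the true answer. The true run then coincides with the modified run. So the true error exceeds $4\varepsilon$ with probability at least $1/3-1/12=1/4$. Averaging over $u_1,\dots,u_n$ proves the claim. ∎

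Take $q=1$, so that there is no noise. Since $S_T\le T$, Lemma F.2 forces $T\ge n$. This is the third bound in (6).

### F.3 The Speed of Progress

**Lemma F.3.** $\mathbb E\,2^{S_T}\le\exp\big((q+2\sqrt{Mpq})\,T\big)$.

*Proof.* Put $W_{0,i}=0$, and $W_{t,i}=2^{\ell_{t,i}}-2^{S_{t-1}}\ge0$ for $t\ge1$. The definitions give

$$2^{k_{t+1,i}}\le2^{S_t}+W_{t,i},\qquad2^{\ell_{t+1,i}}=(1+\xi_{t+1,i})\,2^{k_{t+1,i}},$$

$$2^{S_{t+1}}\le2^{S_t}+\sum_i\chi_{t+1,i}W_{t+1,i}.$$

Let $\varrho=\sqrt{Mpq}$, $X_t=\mathbb E\,2^{S_t}$ and $Y_t=\sqrt{Mp/q}\;\mathbb EW_{t,i}$. By symmetry, $Y_t$ does not depend on $i$. Each coin in the displays is independent of the quantity it multiplies. Taking expectations gives

$$Y_{t+1}\le(1+q)Y_t+\varrho X_t,\qquad X_{t+1}\le X_t+\varrho Y_{t+1}.$$

So $\max\{X_t,Y_t\}$ starts at $1$ and grows in each round by a factor of at most $(1+\varrho)(1+q+\varrho)\le e^{q+2\varrho}$. ∎

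**Proof of (7).** Take $q=G^2/(G^2+\sigma^2)$, so that Assumption 2.2 holds. Suppose that $(q+2\sqrt{Mpq})T\le n/4$. Lemma F.3 and Markov's inequality give

$$\Pr(S_T\ge n)\le(e^{1/4}/2)^n<2/3 .$$

By Lemma F.2, this contradicts the accuracy of the algorithm. Therefore

$$T>\frac n{4(q+2\sqrt{Mpq})}\ge\frac1{12}\min\Big\{\frac nq,\ \sqrt{n\cdot\frac nq\cdot\frac{1+\omega}M}\Big\}.$$

Finally, $n\ge\sqrt\kappa/60$ and $n/q\ge n\sigma^2/G^2=576\,n^4s/\kappa^2=\Omega(s)$. This proves (7) and completes the proofs of Theorems 4.1 and 4.2. ∎

### F.4 Proof of Proposition 4.3

Take $q=1$. Suppose the server chooses all query points. Then the three properties in the proof of Lemma F.2 hold with $k_{t,i}=S_{t-1}$, $\ell_{t,i}=S_{t-1}+1$, and the same rule for $S_t$. The lemma therefore holds for these counters.

They satisfy $S_T\le\sum_{t,i}\chi_{t,i}$, so $\Pr(S_T\ge n)\le MpT/n$. Hence $T>n/(2Mp)$. Together with $T\ge n$, this gives $T=\Omega((1+\omega/M)\sqrt\kappa)$. ∎
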